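# Nonparametric estimation of component lifetimes by wavelets from the time and cause of failure of a coherent system

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of the lifetime distributions of the independent components of a known coherent system. Only the failure time of the system and the component that caused it are recorded, up to a fixed end of study. The component densities are assumed positive and Hölder of order $s$ on the observation window. For every coherent system, we prove that they are identifiable if and only if the minimal cut sets satisfy an explicit rank condition. Under this condition, and for every system other than the series one, we determine the minimax $\mathbb L_2$ risk away from the origin over sufficiently large Hölder balls. It is of order $n^{-2\theta}$ for the distribution functions and $n^{-2\theta}+n^{-2s/(2s+1)}$ for the densities, where $\theta<1/2$ is computed from the least eigenvalues of matrices attached to the cut sets. A linear wavelet estimator attains these rates. A hard thresholding estimator adapts to $s$ with a logarithmic loss, which is unavoidable for the distribution functions. For $k$-out-of-$m$ systems with $1<k<m$, slow rates persist without censoring.

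**Key words and phrases:** Competing risks, coherent systems, identifiability, minimax rates, wavelets, hard thresholding.

## 1 Introduction

The failure record of a machine often consists of a continuous variable $T$, the time of failure, and a discrete variable $\delta$, the component whose failure stopped the machine. Chesneau, Dewan and Doosti (2011) estimated the joint density of $(T,\delta)$ by wavelets, with a series system as the motivating model. They obtained the one dimensional rate $(\ln n/n)^{2s/(2s+1)}$. An engineer uses this joint density to learn the lifetime distributions of the components. For independent components in series this step is classical: the distributions are identifiable (Berman (1963)) and can be estimated at the root-$n$ rate (Breslow and Crowley (1974)).

Most machines have redundancy, so components may fail unnoticed. Polpo and Pereira (2009) and Polpo *et al.* (2013) recovered the components from the law of $(T,\delta)$ for parallel systems and for certain arrangements of series and parallel blocks. Work on general coherent systems has used the richer autopsy data, which list all the components that are dead at time $T$. Meilijson (1981) proved identifiability from such data when the incidence matrix of the minimal cut sets has full column rank. Nowik (1990), Antoine *et al.* (1993) and Komarova (2013) gave further conditions. Cherapanamjeri *et al.* (2022) obtained finite sample bounds for second-price auctions, a special case of the autopsy model. We know of no published identifiability criterion or rate of convergence that covers general coherent systems when only $(T,\delta)$ is recorded.

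In this paper we give both, for components with positive Hölder densities and a study of fixed duration. Identifiability is decided by a rank condition. When it holds and the system is not a series system, the minimax rates are governed by

$$\theta=\min_k\frac{s+\mu_k}{2s+k},$$

where $\mu_k$ is the least eigenvalue of a matrix built from the minimal cut sets of size $k$. We always have $\theta<1/2$. In this model the series system is therefore the only one whose components can all be estimated at the root-$n$ rate. The one dimensional rate for densities can fail too, even at times where observations are plentiful. For a 3-out-of-5 system with equal initial failure rates and $s>1/2$, it is replaced by $n^{-(2s+1)/(2s+3)}$.

The components solve a differential equation that is singular at time zero, as in Meilijson (1981) and Komarova (2013). Its solution is fixed by the rare early failures, and the eigenvalues $\mu_k$ measure how quickly an early error is forgotten. Slow rates caused by identification from a thin part of the sample space are known in other models; see Khan and Tamer (2010).

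Section 2 presents the model and Section 3 the wavelet bases. The estimators are defined in Section 4. Section 5 contains the results and some examples. The proofs are in Section 6, and an appendix recalls two classical inequalities.

## 2 Competing risks in a coherent system

A coherent system with $m\ge2$ components is described by its family $\mathcal C$ of minimal cut sets. These are nonempty subsets of $\{1,\dots,m\}$, none containing another, whose union is $\{1,\dots,m\}$. The components have independent lifetimes $X_1,\dots,X_m$ with distribution functions $F=(F_1,\dots,F_m)$. The system fails at

$$T=\min_{D\in\mathcal C}\max_{i\in D}X_i .$$

In a series system all minimal cut sets are singletons.

The study ends at time $1$. We call $f=(f_1,\dots,f_m)$ *admissible* if each $f_i$ is continuous and positive on $[0,1]$, $F_i(t)=\int_0^tf_i$ there, and $F_i(1)<1$. If $T\le1$, we observe $T$ and the almost surely unique $\delta$ with $X_\delta=T$. Otherwise we record $(1,0)$. The data are $n$ independent records $(T_q,\delta_q)$.

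Let $h(x)$ be the probability that the system is down when the components are down independently with probabilities $x_1,\dots,x_m$. It is a multilinear polynomial. The derivative $\partial_ih(x)$ is the probability that component $i$ decides the state of the system, and it is positive on $(0,1)^m$. As in Barlow and Proschan (1975), the sub-density of $T$ on $\{\delta=i\}$ is

$$g_i(t)=\partial_ih(F(t))\,F_i'(t),\qquad 0\le t\le 1.\tag{2.1}$$

Define the *order* of component $i$ by $k_i=\min\{|D|:i\in D\in\mathcal C\}$. Set

$$V_k=\{i:k_i=k\},\qquad \mathcal C_k=\{D\in\mathcal C:|D|=k\},\qquad \mathcal K=\{k:V_k\neq\emptyset\}.$$

The rank condition is the following.

**(R)** For each $k\in\mathcal K$, the matrix $(\mathbf 1_{\{i\in D\}})_{D\in\mathcal C_k,\,i\in V_k}$ has rank $|V_k|$.

By induction on $k$, (R) implies that the full incidence matrix of $\mathcal C$ has rank $m$, which is Meilijson's condition. The two conditions coincide when all minimal cut sets have the same size.

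For $a\in(0,\infty)^m$ and $k\in\mathcal K$, write $a^D=\prod_{i\in D}a_i$ and

$$\mu_k(a)=\min_{v\in\mathbb R^{V_k}\setminus\{0\}}\frac{\sum_{D\in\mathcal C_k}a^D\big(\sum_{i\in D\cap V_k}v_i\big)^2}{\sum_{D\in\mathcal C_k}a^D\sum_{i\in D\cap V_k}v_i^2}.\tag{2.2}$$

Condition (R) says that all these numbers are positive.

For $s>0$ and $j_s=\lceil s\rceil-1$, let $\|\varphi\|_{C^s}$ be the sum of $\max_{j\le j_s}\|\varphi^{(j)}\|_\infty$ and the Hölder constant of order $s-j_s$ of $\varphi^{(j_s)}$ on $[0,1]$. Given $M>1$ and a nonempty compact set $A\subset(0,\infty)^m$, we consider

$$\mathcal F^s(M,A)=\{f:\ f(0)\in A,\ \|f_i\|_{C^s}\le M,\ f_i\ge 1/M,\ F_i(1)\le1-1/M\text{ for all }i\}.$$

We put

$$\mu_k=\min_{a\in A}\mu_k(a),\qquad \theta=\theta(s)=\min_{k\in\mathcal K}\frac{s+\mu_k}{2s+k}.\tag{2.3}$$

We have $\mu_1=1$, and a coordinate vector in (2.2) gives $\mu_k\le1$. If $\{i,j\}\in\mathcal C_2$, then $i,j\in V_2$, and the difference of the two coordinate vectors gives $\mu_2<1$. Hence $2\mu_k<k$ for every $k\ge2$. So, unless the system is a series system, $\theta(s)<1/2$ and $\theta(s)$ is strictly increasing in $s$.

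## 3 Weighted wavelets

We shall see that

$$\gamma_i(t)=t^{1-k_i}g_i(t)$$

extends to a positive function on $[0,1]$ which is as smooth as $f$. We expand it in the multiwavelets of Alpert (1993), taken with respect to the measure $w(dt)=t^{k_i-1}dt$ (see Rahm *et al.* (2021)). The dependence of the basis on $i$ is suppressed.

Fix an integer $N\ge1$. Let $\phi_1,\dots,\phi_N$ be an $\mathbb L_2(w)$-orthonormal basis of the polynomials of degree less than $N$. For a dyadic interval $I\subseteq[0,1]$, consider the functions that vanish outside $I$, are polynomials of degree less than $N$ on each half of $I$, and are orthogonal to $\phi_1,\dots,\phi_N$. Let $\psi_{I,1},\dots,\psi_{I,N}$ be an orthonormal basis of this space. Dyadic intervals are closed on the left and open on the right, except at $1$. Then

$$\gamma_i=\sum_\ell\alpha_\ell\phi_\ell+\sum_{I,\ell}\beta_{I,\ell}\psi_{I,\ell},\qquad \alpha_\ell=\int_0^1\phi_\ell\, g_i\,dt,\qquad\beta_{I,\ell}=\int_0^1\psi_{I,\ell}\,g_i\,dt.$$

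## 4 Estimators

The coefficients have the unbiased estimators

$$\hat\alpha_\ell=\frac1n\sum_{q=1}^n\phi_\ell(T_q)\mathbf 1_{\{\delta_q=i\}},\qquad\hat\beta_{I,\ell}=\frac1n\sum_{q=1}^n\psi_{I,\ell}(T_q)\mathbf 1_{\{\delta_q=i\}}.$$

When $s$ is known, we use the linear estimator

$$\hat\gamma_i^L=\sum_\ell\hat\alpha_\ell\phi_\ell+\sum_{I:\ n|I|^{2s}w(I)\ge1}\ \sum_\ell\hat\beta_{I,\ell}\psi_{I,\ell}.\tag{4.1}$$

Otherwise we use the hard thresholding rule of Donoho *et al.* (1996):

$$\hat\gamma_i^H=\sum_\ell\hat\alpha_\ell\phi_\ell+\sum_{I:\ w(I)\ge\ln n/n}\ \sum_\ell\hat\beta_{I,\ell}\mathbf 1_{\{|\hat\beta_{I,\ell}|\ge\kappa\sqrt{\ln n/n}\}}\psi_{I,\ell}.\tag{4.2}$$

Here $\kappa$ is a large constant depending only on $M$, $N$ and the system.

Assume (R), and let $\hat\gamma$ be either estimator. To estimate the components, we first find $\hat a\in(0,\infty)^m$ such that

$$\sum_{D\in\mathcal C_{k_i},\,D\ni i}\hat a^D=\hat\gamma_i(0),\qquad i=1,\dots,m.$$

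There is at most one solution (Lemma 6.1). With $t_n=e^{-(\ln n)^2}$, we then solve

$$\hat F_i'(t)=\frac{t^{k_i-1}\hat\gamma_i(t)}{\partial_ih(\hat F(t))}\quad(t_n\le t\le1),\qquad\hat F(t_n)=t_n\hat a.\tag{4.3}$$

Let $\hat f_i$ be $\hat F_i'$ truncated to $[0,\sqrt n]$. We set $\hat F=\hat f=0$ on $[0,t_n)$. We do so on all of $[0,1]$ if $\hat a$ does not exist or if (4.3) has no solution in $(0,1)^m$. This defines $(\hat F^L,\hat f^L)$ and $(\hat F^H,\hat f^H)$. Neither pair uses $A$ or the $\mu_k$.

From now on $\varepsilon\in(0,1/2)$ is fixed. Two errors of $\hat\gamma$ matter:

$$\Delta_i=\hat\gamma_i-\gamma_i,\qquad z_i(t)=t^{-k_i}\int_0^tx^{k_i-1}\Delta_i(x)\,dx.\tag{4.4}$$

**Lemma 4.1** *Let $0<s\le N$ and $f\in\mathcal F^s(M,A)$. Put $\lambda=n^{-1/2}$ for (4.1) and $\lambda=\sqrt{\ln n/n}$ for (4.2). For large $n$, uniformly in $f$, there is an event $\mathcal E$ with $P(\mathcal E^c)\le Cn^{-2}$ on which $\max_i\|\Delta_i\|_\infty\le(\ln n)^{-2}$. Moreover, with $\|Z\|_{\mathcal E}=(E(Z^2\mathbf 1_{\mathcal E}))^{1/2}$,*

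$$\|\Delta_i(t)\|_{\mathcal E}\le C\lambda^{2s/(2s+1)}\qquad(\varepsilon\le t\le1),$$

$$\|z_i(t)\|_{\mathcal E}\le C\min\big(\lambda^{2s/(2s+k_i)},\ \lambda t^{-k_i/2}\big)\qquad(0<t\le1).$$

## 5 Results

### 5.1 Theoretical results

**Theorem 5.1 (Identifiability)** *Consider the model of Section 2, for any coherent system.*

*(i) If (R) holds, two admissible vectors that give the same law of the record coincide on $[0,1]$.*

*(ii) If (R) fails, then for every $s>0$ and every admissible $f$ of class $C^s$, a continuum of admissible vectors of class $C^s$ give the same law as $f$.*

For a function $H$ with values in $\mathbb R^m$, write $\|H\|^2=\sum_i\int_\varepsilon^1H_i^2(t)\,dt$. Set

$$\theta_*=\min\Big(\theta,\frac s{2s+1}\Big).$$

**Theorem 5.2 (Upper bounds)** *Consider the model of Section 2, for a system that satisfies (R) and is not a series system. Let $0<s\le N$. There is a constant $C$ such that, for all $f\in\mathcal F^s(M,A)$ and $n\ge2$,*

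$$E\|\hat F^L-F\|^2\le Cn^{-2\theta},\qquad E\|\hat f^L-f\|^2\le Cn^{-2\theta_*},$$

$$E\|\hat F^H-F\|^2\le C\Big(\frac{\ln n}n\Big)^{2\theta},\qquad E\|\hat f^H-f\|^2\le C\Big(\frac{\ln n}n\Big)^{2\theta_*}.$$

**Theorem 5.3 (Lower bounds)** *Consider the model of Section 2, for a system that satisfies (R) and is not a series system. For each $s>0$ there is $M_0(s,A)$ such that the following holds for $M\ge M_0(s,A)$ and large $n$, with constants $c>0$ independent of $n$.*

*(i) With infima over all estimators,*

$$\inf_{\tilde F}\sup_{\mathcal F^s(M,A)}E\|\tilde F-F\|^2\ge cn^{-2\theta},\qquad\inf_{\tilde f}\sup_{\mathcal F^s(M,A)}E\|\tilde f-f\|^2\ge cn^{-2\theta_*}.$$

*(ii) Let $s'>s$ and $M'\ge M_0(s',A)$. If $\tilde F$ attains the rate in (i) over $\mathcal F^{s'}(M',A)$ up to a power of $\ln n$, then its maximal risk over $\mathcal F^s(M,A)$ is at least $c(\ln n/n)^{2\theta(s)}$. The same holds for estimators of $f$ when $\theta(s)\le s/(2s+1)$.*

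Thus the estimators built from (4.1) are minimax up to constants, and the logarithm in the risk of $\hat F^H$ is the exact cost of adaptation. The lower bounds hold even when $A$ is a single point, that is, when the initial failure rates are known.

The next result shows that censoring is not the only source of the slow rates. By a $k$-out-of-$m$ system we mean one that fails at the $k$th component failure. Let $\mathcal G^s(M)$ be the set of vectors of probability densities on $[0,1]$ with $\|f_i\|_{C^s}\le M$, $f_i\ge1/M$, $f_1(0)=\dots=f_m(0)$ and $f_1(1)=\dots=f_m(1)$. For these vectors every system failure is observed.

**Theorem 5.4 (Uncensored $k$-out-of-$m$ systems)** *Let $1<k<m$, $s>0$ and $M\ge2$. Put $l=\min(k,m-k+1)$ and*

$$\bar\theta=\frac{s+(m-l)/(m-1)}{2s+l}<\frac12.$$

*Over $\mathcal G^s(M)$, for the squared $\mathbb L_2$ loss on $[\varepsilon,1-\varepsilon]$, the minimax risk is of exact order $n^{-2\bar\theta}$ for $F$ and $n^{-2\bar\theta}+n^{-2s/(2s+1)}$ for $f$.*

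We do not determine the uncensored rates for general systems, where the information from the two ends of the support has to be combined.

### 5.2 Examples

*Systems of type $k$-out-of-$m$.* Condition (R) holds exactly when $k<m$. If the vectors of $A$ have equal coordinates, then $\mu_k=(m-k)/(m-1)$. The minimax risks of Theorems 5.2 and 5.3 are then as follows, and Theorem 5.4 gives the same values.

| System | Distribution functions | Densities |
|---|---|---|
| 2-out-of-3 | $n^{-(2s+1)/(2s+2)}$ | $n^{-2s/(2s+1)}$ |
| 3-out-of-5, $s\le1/2$ | $n^{-(2s+1)/(2s+3)}$ | $n^{-2s/(2s+1)}$ |
| 3-out-of-5, $s>1/2$ | $n^{-(2s+1)/(2s+3)}$ | $n^{-(2s+1)/(2s+3)}$ |

*Cut sets of size two.* Here $\mathcal C$ is the edge set of a graph. Condition (R) says that no connected component of the graph is bipartite. The number $\mu_2(a)$ is the least eigenvalue of the normalized signless Laplacian with edge weights $a_ia_j$.

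*Circular systems.* Place the components on a circle, and let the system fail when $k$ consecutive ones have failed, $1<k<m$. The incidence matrix is circulant, with eigenvalues $1+\omega+\dots+\omega^{k-1}$ for $\omega^m=1$. So in the model of Section 2 the components are identifiable if and only if $k$ and $m$ are coprime. For $k=2$, odd $m$ and equal initial failure rates, $\mu_2=1-\cos(\pi/m)$.

## 6 Proofs

**Notations.** The positive constants $C$ and $c$ may change between occurrences. They may depend on the system and on $s,M,A,N,\kappa,\varepsilon$. Functions of vectors act coordinatewise, $\mathbf 1$ is the vector of ones, and $y_D=\sum_{i\in D}y_i$.

By inclusion-exclusion, $h(x)=\sum_Dd_Dx^D$, where $D$ runs over the unions of minimal cut sets and $d_D=1$ for $D\in\mathcal C$. If such a union contains $i$, then $|D|\ge k_i$, with equality only if $D\in\mathcal C_{k_i}$. Define

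$$p_i(t,y)=\sum_{D\ni i}d_D\,t^{|D|-k_i}e^{y_D},\qquad\pi_i(y)=p_i(0,y)=\sum_{D\in\mathcal C_{k_i},\,D\ni i}e^{y_D}.$$

For $t>0$ we have $p_i(t,y)=t^{1-k_i}e^{y_i}\partial_ih(te^y)$. Hence $p_i$ is smooth and positive on

$$\Omega=\{(t,y):0\le t\le1,\ te^{y_j}<1\text{ for all }j\}.$$

A union containing both $i$ and $j$ has at least $\max(k_i,k_j)$ elements. So, on compact sets,

$$|\partial_{y_j}p_i(t,y)|\le Ct^{(k_j-k_i)_+}.\tag{6.1}$$

For an admissible $f$, put $y(t)=\ln(F(t)/t)$ and $y(0)=\ln f(0)$. Then $f_i=e^{y_i}(1+ty_i')$, and (2.1) is equivalent to

$$ty_i'=\frac{\gamma_i(t)}{p_i(t,y)}-1.\tag{6.2}$$

We also have

$$f_i=\frac{\gamma_ie^{y_i}}{p_i(t,y)},\qquad\gamma(0)=\pi(y(0)).\tag{6.3}$$

The function $\gamma_i$ is $f_i$ times a polynomial in $t$ and in the functions $F_j(t)/t=\int_0^1f_j(xt)\,dx$. Therefore $y$ and $\gamma$ are bounded in $C^s$ over $\mathcal F^s(M,A)$.

Let $K$ be the matrix with entries $K_{ij}=(\partial_j\pi_i/\pi_i)(y(0))$. By (6.1), $K_{ij}=0$ if $k_j>k_i$. Let $K^\circ$ be its block diagonal part, with blocks indexed by the sets $V_k$. We give $\mathbb R^m$ the inner product

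$$\langle v,v'\rangle=\sum_i\pi_i(y(0))v_iv_i'.$$

Its norm $|\cdot|$ is uniformly equivalent to the Euclidean one for $f(0)\in A$, and we use the same symbol for the operator norm. For $i,j\in V_k$,

$$\pi_i(y(0))K_{ij}=\sum_{D\in\mathcal C_k,\,D\ni i,j}f(0)^D.$$

Hence $K^\circ$ is self-adjoint, and the least eigenvalue of its block on $V_k$ is $\mu_k(f(0))$. In particular all eigenvalues of $K$ are real and nonnegative.

**Proof of Lemma 4.1.** Fix $i$ and write $k=k_i$. If $I'$ is a half of $I$, a change of variable gives

$$2^{-k}w(I)\le w(I')\le(1-2^{-k})w(I).\tag{6.4}$$

Also $|I|^k/k\le w(I)\le|I|$, and $w(I)\ge c|I|$ if $I$ meets $[\varepsilon,1]$.

On the right half of $I$, the density of $w$ is at least $2^{1-k}w(I)/|I|$. By equivalence of norms, a polynomial $Q$ of degree less than $N$ therefore satisfies $\sup_IQ^2\le Cw(I)^{-1}\int_IQ^2dw$. Together with (6.4), Taylor's formula and the vanishing moments, this yields

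$$\|\psi_{I,\ell}\|_\infty\le Cw(I)^{-1/2},\qquad|\beta_{I,\ell}|\le C|I|^sw(I)^{1/2}.\tag{6.5}$$

In particular the wavelet series of $\gamma_i$ converges uniformly.

Each empirical coefficient has variance at most $\|\gamma_i\|_\infty/n$. Let $\mathcal E$ be the event that, for all $i$, every $\hat\alpha_\ell$ and every $\hat\beta_{I,\ell}$ with $w(I)\ge\ln n/n$ is within $(\kappa/2)\sqrt{\ln n/n}$ of its mean. There are at most $Cn$ such coefficients. By (6.5) and Lemma A.1, each fails with probability at most $2n^{-c\kappa^2/(1+\kappa)}$, where $c$ depends only on $M$, $N$ and the system. So $P(\mathcal E^c)\le Cn^{-2}$ for large $\kappa$.

Let $\epsilon_{I,\ell}$ be the coefficient of $\psi_{I,\ell}$ in $\Delta_i$, and put $m_I=\min(\lambda,|I|^sw(I)^{1/2})$. We claim that

$$\|\epsilon_{I,\ell}\|_{\mathcal E}\le Cm_I,\qquad|\epsilon_{I,\ell}|\le C\sqrt{\ln n}\,m_I\ \text{ on }\mathcal E.\tag{6.6}$$

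For (4.1), a retained interval has $m_I=\lambda$ and $w(I)\ge cn^{-k/(2s+k)}\ge\ln n/n$. So the variance bound and the definition of $\mathcal E$ apply. For a discarded interval we use (6.5).

For (4.2), work on $\mathcal E$. A coefficient that passes the threshold has $|\epsilon_{I,\ell}|\le\kappa\lambda/2\le|\beta_{I,\ell}|$. One that fails it has $|\epsilon_{I,\ell}|=|\beta_{I,\ell}|\le3\kappa\lambda/2$. If $w(I)<\lambda^2$, then $m_I=|I|^sw(I)^{1/2}$. In each case (6.5) gives (6.6).

Minkowski's inequality now gives

$$\|\Delta_i(t)\|_{\mathcal E}\le C\lambda+C\sum_{I\ni t}\min\big(\lambda w(I)^{-1/2},|I|^s\big).$$

By the two lower bounds on $w(I)$, this is at most $C\lambda^{2s/(2s+k)}$ for all $t$, and at most $C\lambda^{2s/(2s+1)}$ for $t\ge\varepsilon$. The first bound on $z_i$ follows by integration. The same sum shows that $\|\Delta_i\|_\infty\le C\sqrt{\ln n}\,\lambda^{2s/(2s+k)}\le(\ln n)^{-2}$ on $\mathcal E$ for large $n$.

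Finally, $\int_0^t\psi_{I,\ell}\,dw$ vanishes unless $t\in I$, and its absolute value is at most $Cw(I)^{-1/2}\min(w(I),t^k)$. By (6.4), $w(I)$ decreases geometrically along the intervals containing $t$. Hence

$$t^k\|z_i(t)\|_{\mathcal E}\le C\lambda t^k+C\lambda\sum_{I\ni t}\min\big(w(I)^{1/2},t^kw(I)^{-1/2}\big)\le C\lambda t^{k/2}.$$

•

The next lemma treats the equation $\gamma(0)=\pi(y(0))$. Its first part uses the convexity argument familiar from log-linear models (Birch (1963)).

**Lemma 6.1** *If (R) holds, $\pi$ is a diffeomorphism of $\mathbb R^m$ onto an open set. If (R) fails, every point of $\mathbb R^m$ lies on a smooth injective curve along which $\pi$ is constant.*

**Proof.** The function $\sum_{D\in\mathcal C_k}e^{y_D}$ depends only on the coordinates of order at most $k$. Its gradient in the coordinates of $V_k$ is $(\pi_i)_{i\in V_k}$. Its Hessian in these coordinates is positive definite exactly when the rank condition holds at $k$.

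Under (R), the Jacobian of $\pi$ is thus block triangular and invertible. The gradient of a strictly convex function is injective, so induction on $k$ shows that $\pi$ is injective.

If (R) fails, let $k$ be the largest order at which it fails, and let $v\neq0$ be a null vector supported by $V_k$. Replacing $y$ by $y+\zeta v$ does not change $\pi_i$ for $k_i\le k$. The blocks of higher order are invertible. By the implicit function theorem, for small $\zeta$ the coordinates of higher order can be adjusted so that the remaining $\pi_i$ are unchanged too. •

**Lemma 6.2** *Assume (R). There is $\eta_0>0$ with the following property. Let $f\in\mathcal F^s(M,A)$ and $b\in(0,1)$. Let $\tilde\gamma=\gamma+\Delta$ be piecewise continuous, and let the initial value $\tilde y(b)$ satisfy*

$$\eta:=|\tilde y(b)-y(b)|+\sup_t|\Delta(t)|\le\eta_0.$$

*Then the solution $\tilde y$ of (6.2) with $\tilde\gamma$ in place of $\gamma$ exists on $[b,1]$, and its graph lies in a fixed compact subset of $\Omega$. The difference $u=\tilde y-y$ satisfies $|u|\le C\eta$ and*

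$$tu'=-B(t)u+U(t)\Delta,\qquad U(t)=\operatorname{diag}\big(1/p_i(t,y(t))\big),\tag{6.7}$$

*where*

$$|B_{ij}(t)|\le Ct^{(k_j-k_i)_+},\qquad|B(t)-K|\le C\big(t^{\min(s,1)}+\eta\big).\tag{6.8}$$

*The constants do not depend on $f$ or $b$. For any fixed admissible $f$, existence and the bound $|u|\le C\eta$ remain true with $\eta_0$ and $C$ depending on $f$.*

**Proof.** The graphs of $y$, for $f$ in the class, lie in a compact subset of $\Omega$. So do the tubes of some radius $r>0$ around them. As long as $|u|\le r$, (6.7) holds with

$$B_{ij}(t)=\tilde\gamma_i(t)\int_0^1\frac{\partial_{y_j}p_i}{p_i^2}\big(t,y(t)+xu(t)\big)\,dx.$$

The first bound in (6.8) follows from (6.1). By (6.3),

$$|B(t)-K|\le C\big(t^{\min(s,1)}+\eta+|u(t)|\big).\tag{6.9}$$

Let $\mu_0=\min_k\mu_k>0$ and $\langle v,v'\rangle_*=\sum_i\rho^{2k_i}\pi_i(y(0))v_iv_i'$. Conjugation by $\operatorname{diag}(\rho^{k_i})$ multiplies $K_{ij}$ by $\rho^{k_i-k_j}$. Since $K$ is block triangular, a small fixed $\rho$ gives $\langle v,Kv\rangle_*\ge(\mu_0/2)|v|_*^2$.

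Choose $r$, $\eta_0$ and $t_1>0$ small. By (6.9), as long as $|u|\le r$, we have almost everywhere

$$t|u|_*'\le-\frac{\mu_0}4|u|_*+C\eta\quad(t\le t_1),\qquad|u|_*'\le C(|u|_*+\eta)\quad(t\ge t_1).$$

Hence $|u|\le C\eta$ until the solution leaves the tube. After decreasing $\eta_0$, it never does. Now (6.9) gives (6.8).

For a fixed admissible $f$, take $A=\{f(0)\}$ and replace $t^{\min(s,1)}$ in (6.9) by a function that tends to $0$ with $t$. •

**Proof of Theorem 5.1.** (i) Suppose that $f$ and $\tilde f$ give the same law, and hence the same $\gamma$. By (6.3) and Lemma 6.1, $\tilde y(0)=y(0)$. For small $b$, Lemma 6.2 gives $\sup_{[b,1]}|\tilde y-y|\le C|\tilde y(b)-y(b)|$. Let $b\to0$.

(ii) Lemma 6.1 provides an injective curve $y^\zeta_0$ with $y_0^0=y(0)$ and $\pi(y_0^\zeta)=\gamma(0)$. We construct a solution of (6.2) starting from $y_0^\zeta$. Write $\Psi(t,y)$ for the right side of (6.2).

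Let $\mathbb B$ be the space of $\mathbb R^m$-valued $C^s$ functions on $[0,1]$ that vanish at $0$. For $v\in\mathbb B$ and $0<x\le1$,

$$\|v(x\,\cdot)\|_{C^s}\le Cx^{\min(s,1)}\|v\|_{C^s}.$$

Also $|x^K|\le C(1+|\ln x|)^m$, because the eigenvalues of $K$ are nonnegative. Therefore

$$(\mathcal Lv)(t)=\int_0^1x^{K}v(xt)\,\frac{dx}x$$

defines a bounded operator on $\mathbb B$. Differentiating $t^Ku$ shows that $\mathcal Lv$ is the only solution $u\in\mathbb B$ of $tu'+Ku=v$ on $(0,1]$.

For $\tau>0$, we look for a solution on $[0,\tau]$ of the form $y^\zeta(\tau t)=y_0^\zeta+u(t)$ with $u\in\mathbb B$. The equation becomes

$$u=\mathcal L\mathcal N(u),\qquad\mathcal N(u)(t)=\Psi\big(\tau t,y_0^\zeta+u(t)\big)+Ku(t).$$

Since $\Psi(0,y_0^\zeta)=0$, the map $\mathcal N$ takes values in $\mathbb B$.

In the Banach algebra $C^s$, $\mathcal N(u)$ is an analytic function of $\gamma(\tau\,\cdot)$, $\tau$, $y_0^\zeta$ and $u$. Moreover $\gamma(\tau\,\cdot)\to\gamma(0)$ in $C^s$ as $\tau\to0$. At $\tau=\zeta=0$ and $u=0$, both $\mathcal N$ and its derivative in $u$ vanish. Hence $\mathcal L\mathcal N$ is a contraction of a fixed small ball of $\mathbb B$, uniformly for small $\tau$ and $\zeta$.

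Fix $\tau$ so small that $y(\tau\,\cdot)-y(0)$ lies in this ball. It is then the fixed point for $\zeta=0$. The fixed point is continuous in $\zeta$, so $y^\zeta(\tau)\to y(\tau)$ as $\zeta\to0$. Away from $0$ the equation is regular. For small $\zeta$, the solution $y^\zeta$ therefore extends to a $C^s$ solution on $[0,1]$ with graph in $\Omega$.

By (6.3), $F^\zeta=te^{y^\zeta}$ has an admissible $C^s$ derivative $f^\zeta$. It gives the same sub-densities as $F$, and so also the same probability of censoring. The values $f^\zeta(0)=e^{y_0^\zeta}$ are distinct. •

To obtain exact exponents, we rescale each order by its own power of $t$. The coupling between different orders then becomes an integrable perturbation, in the spirit of Levinson (1948). Assume (R), suppose that the system is not a series system, and put

$$\nu_k=\max\Big\{\theta(2s+k)-s,\ \frac{\mu_0k}{3m}\Big\},\qquad S(t)=\operatorname{diag}(t^{\nu_{k_i}}),\qquad\Lambda=K^\circ-\operatorname{diag}(\nu_{k_i}).$$

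Since $0<\theta<1/2$ and $0<\mu_0\le1$, we have for $k\in\mathcal K$

$$0<\nu_k\le\mu_k,\qquad\nu_k<\frac k2,\qquad\frac{s+\nu_k}{2s+k}\ge\theta,\tag{6.10}$$

and for $l<k$ in $\mathcal K$

$$0<\nu_k-\nu_l\le(k-l)/2.\tag{6.11}$$

Thus $\Lambda$ is self-adjoint and nonnegative. If $k$ attains the minimum defining $\theta$, then $\nu_k=\mu_k$.

**Lemma 6.3** *In the setting of Lemma 6.2 with $f\in\mathcal F^s(M,A)$, define $z$ from $\Delta$ by (4.4) and put $\xi=S(u-Uz)$. There is a constant $\sigma>0$ such that, on $[b,1]$,*

$$t\xi'=-(\Lambda+W(t))\xi+J(t),\qquad|W(t)|\le C(t^\sigma+\eta),\qquad|J(t)|\le C|S(t)z(t)|.\tag{6.12}$$

*Consequently,*

$$\sup_{[b,1]}|\xi|\le Ce^{C\eta\ln(1/b)}\Big(|\xi(b)|+\int_b^1|S(t)z(t)|\frac{dt}t\Big).\tag{6.13}$$

**Proof.** Put $W=SBS^{-1}-K^\circ$. By (6.8) and (6.11), its $(i,j)$ entry is

- $O(t^{\min(s,1)}+\eta)$ if $k_i=k_j$,
- $O(t^{\nu_{k_i}-\nu_{k_j}})$ if $k_i>k_j$,
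- $O(t^{(k_j-k_i)/2})$ if $k_i<k_j$.

Since $tz_i'=\Delta_i-k_iz_i$, equation (6.7) gives the equation in (6.12) with

$$J=\big(U\operatorname{diag}(k_i)-tU'-SBS^{-1}U\big)Sz.$$

The matrix in parentheses is bounded, because $ty'$ is bounded by (6.2). As $\Lambda$ is nonnegative, $t|\xi|'\le|W||\xi|+|J|$ almost everywhere. Gronwall's inequality gives (6.13). •

**Proof of Theorem 5.2.** The estimators are bounded for each $n$, so we may take $n$ large. Because $0\le\hat f_i\le\sqrt n$ and $0\le\hat F_i\le1$, the event $\mathcal E^c$ contributes at most $C/n$ to each risk.

Work on $\mathcal E$. The compact set $\pi(\ln A)$ lies in the open range of $\pi$. So $\hat a$ exists and $|\ln\hat a-y(0)|\le C(\ln n)^{-2}$. Lemmas 6.2 and 6.3 apply with $b=t_n$ and $\eta\le C(\ln n)^{-2}$. They show that (4.3) has the solution $\hat F=te^{y+u}$. Furthermore $\eta\ln(1/b)\le C$ and $|\xi(b)|\le Ct_n^{\min_k\nu_k}\le C/n$. For $t\in[\varepsilon,1]$, (6.13) gives

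$$|u(t)|\le C\Big(\frac1n+|z(t)|+\sum_i\int_0^1x^{\nu_{k_i}-1}|z_i(x)|\,dx\Big).$$

Fix $i$, and put $k=k_i$ and $b_k=\lambda^{2/(2s+k)}$. By Lemma 4.1 and (6.10),

$$\int_0^1x^{\nu_k-1}\|z_i(x)\|_{\mathcal E}\,dx\le Cb_k^s\int_0^{b_k}x^{\nu_k-1}dx+C\lambda\int_{b_k}^1x^{\nu_k-k/2-1}dx\le Cb_k^{s+\nu_k}\le C\lambda^{2\theta}.$$

Also $\|z_i(t)\|_{\mathcal E}\le C\lambda\le C\lambda^{2\theta}$ for $t\ge\varepsilon$. By Minkowski's inequality, $\|\,|u(t)|\,\|_{\mathcal E}\le C\lambda^{2\theta}$ on $[\varepsilon,1]$.

Finally, on $\mathcal E$ we have $|\hat F-F|\le C|u|$ and, by (6.3), $|\hat f-f|\le C(|u|+|\Delta|)$. Integrating over $[\varepsilon,1]$ and using Lemma 4.1, we bound the two risks by $C\lambda^{4\theta}$ and $C\lambda^{4\theta_*}$. The two values of $\lambda$ give the theorem. •

We turn to the lower bounds. Choose $k\in\mathcal K$ and $a\in A$ attaining the minima in (2.3), and put

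$$f_i^0(t)=a_ie^{-r_it},\qquad r_i=2^i\max_ja_j.$$

Then $F_i^0\le1/2$ on $[0,1]$, and the associated $y^0$ and $\gamma^0$ are smooth. We take $M_0(s,A)$ so large that these vectors lie in $\mathcal F^s(M_0/2,A)$ for every choice of $a\in A$. Write $Q_f$ for the law of one record.

**Lemma 6.4** *Under the assumptions of Theorem 5.3, for every small $b>0$ there is $f^b\in\mathcal F^s(M,A)$ such that*

$$\chi^2(Q_{f^b},Q_{f^0})\le Cb^{2s+k},\qquad\min\big(\|F^b-F^0\|,\ \|f^b-f^0\|\big)\ge cb^{s+\mu_k}.$$

**Proof.** Let $v$ be a unit eigenvector of $K^\circ$, supported by $V_k$, with eigenvalue $\mu_k$. Then $\Lambda v=0$. Let $\eta=c_0b^s$, where $c_0$ is a small constant. Apply Lemma 6.2 at $f^0$ with $\Delta=0$ and $u(b)=\eta v$.

Take a smooth function $\varphi$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define

$$y^b(t)=y^0(t)+\varphi(t/b)u(t),\qquad F^b=te^{y^b},\qquad f^b=(F^b)'.$$

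Thus $f^b=f^0$ on $[0,b]$, and $\gamma^b=\gamma^0$ outside $[b,2b]$.

*Membership of the class.* The function $u$ solves $tu'=\Psi_1(t,u)$, where $\Psi_1$ is smooth up to $t=0$ and $\Psi_1(t,0)=0$. By induction, $(t\,d/dt)^ju=\Psi_j(t,u)$ with $\Psi_j$ of the same kind. Since $|u|\le C\eta$, this gives $|(t\,d/dt)^ju|\le C_j\eta$.

The same bounds hold for $y^b-y^0$, and hence for $f^b-f^0$. The latter vanishes on $[0,b]$, so its $j$th derivative is bounded by $C_j\eta b^{-j}$. Interpolation gives $\|f_i^b-f_i^0\|_{C^s}\le C\eta b^{-s}=Cc_0$. We fix $c_0$ so small that $f^b\in\mathcal F^s(M,A)$.

*Bound for the divergence.* On $[b,2b]$ put $\bar u_i=b^{-(k-k_i)_+}u_i$. Note that

$$(k_j-k_i)_++(k-k_j)_+\ge(k-k_i)_+ .$$

So (6.7) and (6.8) give $|t\bar u'|\le C|\bar u|$. Also $|\bar u(b)|=\eta$. Therefore $|u_i|+|tu_i'|\le C\eta b^{(k-k_i)_+}$ on $[b,2b]$. From $\gamma_i=p_i(t,y)(1+ty_i')$ and (6.1), we get $|\gamma_i^b-\gamma_i^0|\le C\eta b^{(k-k_i)_+}$ there. Hence

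$$\sum_i\int_0^1\frac{(g_i^b-g_i^0)^2}{g_i^0}\,dt\le C\eta^2\sum_ib^{k_i+2(k-k_i)_+}\le Cb^{2s+k}.$$

The probabilities of censoring differ by at most $C\eta b^k$, and that of $f^0$ is at least $2^{-m}$. The bound on $\chi^2$ follows.

*Separation of the distribution functions.* Here $z=0$, $\xi=Su$ and $\xi(b)=\eta b^{\mu_k}v$. Since $\eta\ln(1/b)\to0$, there is a constant $t_2\in(0,\varepsilon]$ such that $\int_b^{t_2}|W|\,dt/t\le1/4$ for all small $b$. By (6.12), $|\xi|\le e^{1/4}|\xi(b)|$ on $[b,t_2]$. As $\Lambda$ is self-adjoint and $\Lambda v=0$, we have $t\langle\xi,v\rangle'=-\langle W\xi,v\rangle$. Thus

$$\langle\xi(t_2),v\rangle\ge\big(1-e^{1/4}/4\big)|\xi(b)|\ge|\xi(b)|/2.$$

On $[t_2,1]$ we have $|\xi'|\le C|\xi|$, so $|\xi|$ changes by a bounded factor. Writing $H=F^b-F^0$ and taking $2b<\varepsilon$, we obtain

$$cb^{s+\mu_k}\le|H(t)|\le Cb^{s+\mu_k}\qquad(\varepsilon\le t\le1).\tag{6.14}$$

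*Separation of the densities.* On $[\varepsilon,1]$, both $F^b$ and $F^0$ solve (2.1) with the same $g$. So

$$H'=-LH+O(|H|^2),\qquad L_{ij}=f_i^0\,\frac{\partial_i\partial_jh(F^0)}{\partial_ih(F^0)}.$$

We claim that $\|L(\cdot)\omega\|=0$ implies $\omega=0$ for $\omega\in\mathbb R^m$. The $r_i$ have distinct subset sums, so a multilinear polynomial that vanishes on $F^0([\varepsilon,1])$ vanishes identically. Hence $\sum_j\omega_j\partial_jh$ has zero gradient and is constant.

This constant is zero. Indeed, if $V_1=\emptyset$, then $\nabla h(0)=0$. Otherwise no component belongs to every minimal cut set, and $\nabla h(\mathbf 1)=0$.

At the indicator vector of $D\in\mathcal C$, the gradient of $h$ is that indicator vector. So $\omega_D=0$ for all $D\in\mathcal C$, and (R) gives $\omega=0$. This proves the claim.

By the claim and the inequality $|H(t)-H(1)|\le C\|H'\|$,

$$c|H(1)|\le\|L(\cdot)H(1)\|\le C\|H'\|+C\sup_{[\varepsilon,1]}|H|^2.\tag{6.15}$$

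With (6.14), this gives $\|H'\|\ge cb^{s+\mu_k}$ for small $b$. •

**Proof of Theorem 5.3.** We use a two-point argument as in Lepski (1990) and Brown and Low (1996). Let $R_0$ and $R_b$ be the risks of $\tilde F$ at $f^0$ and $f^b$. Put $d=\|F^b-F^0\|$ and $\mathcal A=\{\|\tilde F-F^0\|\ge d/2\}$. By Markov's inequality,

$$Q_{f^0}^{\otimes n}(\mathcal A)\le4R_0/d^2,\qquad Q_{f^b}^{\otimes n}(\mathcal A^c)\le4R_b/d^2.$$

Lemma 6.4 and the Cauchy-Schwarz inequality give $Q_{f^b}^{\otimes n}(\mathcal A)^2\le e^{Cnb^{2s+k}}Q_{f^0}^{\otimes n}(\mathcal A)$. Hence

$$1\le\frac{4R_b}{d^2}+\Big(\frac{4e^{Cnb^{2s+k}}R_0}{d^2}\Big)^{1/2}.\tag{6.16}$$

The same inequality holds for estimators of $f$, with $d=\|f^b-f^0\|$.

(i) Taking $b=n^{-1/(2s+k)}$ gives $\max(R_0,R_b)\ge cd^2\ge cn^{-2\theta}$ in both problems.

It remains to prove the bound $cn^{-2s/(2s+1)}$ for densities. Put $p=\lceil n^{1/(2s+1)}\rceil$ and divide $[\varepsilon,1-\varepsilon]$ into $p$ equal cells. In each cell, either leave $f_1^0$ unchanged or add a rescaled copy of a fixed smooth bump with integral zero and height $cp^{-s}$. For small $c$, all $2^p$ resulting vectors belong to the class.

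Even if all the lifetimes were observed, two neighbouring vectors would have $n$-sample $\chi^2$ divergence at most $(1+Cp^{-2s-1})^n-1\le C$. Squared distances between the vectors equal a constant times $p^{-2s-1}$ times the Hamming distance. Lemma A.2, applied to the vector nearest to $\tilde f$, gives a risk of at least $cp^{-2s}$.

(ii) We have $f^0\in\mathcal F^{s'}(M',A)$, and in both problems the exponent for $s'$ exceeds $\theta(s)$. So $R_0\le n^{-2\theta(s)-\zeta}$ for some $\zeta>0$ and all large $n$. Take $b=(c_1\ln n/n)^{1/(2s+k)}$ with $Cc_1<\zeta$. The last term of (6.16) then tends to zero, and

$$R_b\ge d^2/8\ge c(\ln n/n)^{2\theta(s)}.$$

•

**Proof of Theorem 5.4.** Replacing each $X_i$ by $1-X_i$ preserves $\delta$ and $\mathcal G^s(M)$, and it replaces $k$ by $m-k+1$. When the coordinates of $f(0)$ are equal,

$$K=\mu\,\mathrm{Id}+(1-\mu)\mathbf 1\mathbf 1^{\top},\qquad\mu=\frac{m-k}{m-1}.$$

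*Upper bound.* By reversal we may assume $k=l$. Censor the data at $1-\varepsilon$ and rescale time. The rescaled densities lie in a class $\mathcal F^s(M',A)$, where $A$ is a compact set of multiples of $\mathbf 1$. Theorem 5.2 applies with $\theta=\bar\theta$.

*Lower bound.* Let $F^0(t)=t\mathbf 1$ and $\zeta=c_0n^{-\bar\theta}$, with $c_0$ small. Choose a point at distance $\zeta$ from $\mathbf 1/2$ on the hypersurface $\{h=h(\mathbf 1/2)\}$. Let $\tilde F$ solve (2.1) with $g=g^0$ and take this value at $t=1/2$. Both $h(\tilde F)$ and $h(F^0)$ have derivative $\sum_ig_i^0$, so they are equal.

For $t\le1/2$ put $u=\ln(\tilde F/t)$. The function $t^{-k}h(te^y)$ is smooth up to $t=0$. Its gradient at $y=0$ is $p_1(t,0)\mathbf 1$, and $p_1(t,0)\ge c$ on $[0,1/2]$. Hence $|\sum_iu_i|\le C|u|^2$ while $u$ is small. The computation giving (6.7) and (6.9), now with smooth $\gamma^0$, yields

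$$tu'=-\mu u+O\big((t+|u|)|u|\big).$$

So $\omega(t)=t^\mu|u(t)|$ satisfies $|t(\ln\omega)'|\le C(t+|u|)$, and $\omega(1/2)\le C\zeta$.

Put $b=n^{-1/(2s+k)}$. Since $\bar\theta\ge(s+\mu)/(2s+k)$, we have $\zeta b^{-\mu}\le c_0b^s\to0$. Suppose that $\omega\le C_1\zeta$ on $[t,1/2]$, where $t\ge b$. Then both $\sup_{[t,1/2]}|u|$ and $\int_t^{1/2}|u(x)|\,dx/x$ tend to zero, uniformly in $t$. Integration gives $\omega(t)\le C_2\zeta$ for large $n$, with $C_2$ independent of $C_1$. Taking $C_1=2C_2$, we conclude by continuity that the solution exists on $[b,1/2]$ and that $|u|\le Cc_0b^s$ there.

Cut $u$ off on $[b,2b]$ as in Lemma 6.4. By the first two steps of that proof, the densities change by at most $Cc_0$ in $C^s[0,1/2]$, and this half contributes at most $Cb^{2s+k}=C/n$ to the $\chi^2$ divergence. Treat $[1/2,1]$ in the same way after reversal. The two halves agree with $\tilde F$ near $1/2$. We obtain $f^1\in\mathcal G^s(M)$ with $F^1=F^0$ near both endpoints and $\chi^2(Q_{f^1},Q_{f^0})\le C/n$.

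By Gronwall's inequality, $c\zeta\le|F^1-F^0|\le C\zeta$ on $[\varepsilon,1-\varepsilon]$. The Hessian of $h$ at $t\mathbf 1$ is a nonzero polynomial in $t$ times the invertible matrix $\mathbf 1\mathbf 1^\top-\mathrm{Id}$. So (6.15) holds on this interval, with $1-\varepsilon$ in place of $1$, and the $\mathbb L_2$ distance between $f^1$ and $f^0$ there is at least $c\zeta$. The two arguments of Theorem 5.3(i) complete the proof. •

## Appendix

We recall the two classical results used above.

**Lemma A.1 (Bernstein's inequality; see Petrov (1995))** *Let $Z_1,\dots,Z_n$ be independent and centred, with $|Z_q|\le K_0$ and $E(Z_q^2)\le\sigma^2$. For $x>0$,*

$$P\Big(\Big|\frac1n\sum_qZ_q\Big|\ge x\Big)\le2\exp\Big(-\frac{nx^2}{2(\sigma^2+K_0x/3)}\Big).$$

**Lemma A.2 (Assouad's lemma; see Tsybakov (2009), Theorem 2.12)** *Let $P_\omega$, $\omega\in\{0,1\}^p$, be probability measures with $\chi^2(P_\omega,P_{\omega'})\le\alpha$ whenever $\omega$ and $\omega'$ differ in one coordinate. For any estimator of $\omega$, the maximal expected Hamming loss is at least $pe^{-\alpha}/4$.*
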